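# UNDECIDABILITY OF THE BILEVEL INTEGER LINEAR PROGRAMMING PROBLEM OVER REAL NUMBER FIELDS OF DEGREE AT LEAST THREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The watermelon algorithm of Wang and Xu solves every bilevel integer linear program (BILP) with rational data, without any bounds on the variables. This paper determines the real number fields over which such an algorithm exists: they are exactly the fields of degree at most two. Over any real number field of degree at least three, such as $\mathbb{Q}(\sqrt[3]{2})$ or $\mathbb{Q}(\sqrt2,\sqrt3)$, we prove that the projections of bilevel feasible sets are precisely the recursively enumerable sets. Hence BILP with unbounded variables is undecidable over such a field. This remains true when all matrices are fixed and all data outside the lower level constraint matrix are integers. The same construction shows that the $\forall\exists$ sentences of parametric integer programming are undecidable in fixed dimension over these fields, although single level integer programming in fixed dimension remains polynomial. For algebraic coefficients, this lowers the number of quantifier blocks known to make linear integer arithmetic undecidable from four to two, which is optimal.

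**Key words.** bilevel optimization, parametric integer programming, undecidability, algebraic units

**AMS subject classifications.** 90C10, 90C60, 11U05, 11R27

## 1. Introduction

We consider the bilevel integer linear programming (BILP) problem in its optimistic form:

$$\max_{x,y}\ c^\top x+d_1^\top y \tag{1.1}$$

$$\text{s.t. } A_1x+B_1y\le b_1, \tag{1.2}$$

$$x\in\mathbb{Z}^{n_1}, \tag{1.3}$$

$$y\in\arg\max_{\tilde y}\{d_2^\top\tilde y: A_2x+B_2\tilde y\le b_2;\ \tilde y\in\mathbb{Z}^{n_2}\}. \tag{1.4}$$

No bounds on the variables are assumed. A *real number field* is a subfield $K$ of $\mathbb{R}$ whose dimension over $\mathbb{Q}$, called its degree, is finite. We speak of a *BILP over $K$* when all data in (1.1)–(1.4) lie in $K$. Such numbers have finite encodings, and they can be added, multiplied, and compared exactly.

For $K=\mathbb{Q}$, Wang and Xu [20] gave an exact algorithm that terminates on every instance. It removes bilevel infeasible points by means of polyhedra called scoops. After the lower level has been scaled to integer data, Dickson's lemma implies that finitely many scoops suffice. Rationality of the data is the only assumption left in their theorem.

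In single level integer programming, that assumption can be removed. Integer programs with real algebraic coefficients are decidable, and over a fixed field they take polynomial time in fixed dimension [12]. Rational BILP is also polynomial in fixed dimension [13, 19]. One might therefore expect a suitable replacement for Dickson's lemma to extend the watermelon algorithm to algebraic data.

We show that no such extension is possible. Let $K$ be any real number field of degree at least three.

- A set of integer vectors is a projection of the bilevel feasible set of a BILP over $K$ if and only if it is recursively enumerable (Theorem 6.1).
- Feasibility, unboundedness, and the optimal value of a BILP over $K$ cannot be determined by any algorithm. This holds even when only $B_2$ is irrational and only $b_1$ varies (Theorem 6.2).
- Sentences of the form "for every integer $x$ in a polyhedron there is an integer $y$ with $Ax+By\le b$" are undecidable over $K$, in a fixed dimension that depends on $K$ (Theorem 6.4).

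The degree bound is sharp. Moreover, feasibility with real algebraic data is decidable whenever $B_2$ is rational (section 7).

## 2. Literature review

Exact algorithms for discrete bilevel problems began with the branch-and-bound method of Moore and Bard [15]. Modern branch-and-cut methods [2, 6] usually assume a bounded relaxation. Wang and Xu [20] avoided this assumption by working with improving directions of the lower level, whose role is examined further in [2].

The rational case is now well understood. Jeroslow [10] proved that BILP is $\Sigma_2^p$-hard. Sugishita and Carvalho [19] proved that it belongs to $\Sigma_2^p$ for general integer variables, and that an instance with an optimal solution has one of polynomial size. Basu, Ryan, and Sankaranarayanan [1] studied the sets that mixed integer bilevel constraints can represent.

In fixed dimension, Kannan [11] decided rational $\forall\exists$ sentences in polynomial time, and Eisenbrand and Shmonin [5] extended his theorem. Köppe, Queyranne, and Ryan [13] used these results to solve bounded BILP instances in fixed dimension. Their boundedness assumption was removed in [19].

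With nonlinear constraints, a single level is already undecidable. This follows from the negative solution of Hilbert's tenth problem [4, 14]. For linear constraints with algebraic coefficients, Khachiyan and Porkolab [12] showed that a single level is decidable.

The closest earlier results come from logic. Hieronymi [8] proved that the full first-order theory of linear inequalities over an irrational subfield of $\mathbb{R}$, with real and integer variables, is decidable exactly when the field is quadratic. Hieronymi, Nguyen, and Pak [9] proved that four alternating blocks of integer quantifiers give undecidability when the coefficients lie in $\mathbb{Z}[\alpha]$ for a nonquadratic irrational $\alpha$. BILP feasibility has only two blocks, so these negative results do not apply to it. To our knowledge, the two-block case has remained open.

Our proof borrows two classical ideas. Units with almost equal conjugates were used in Diophantine approximation by Cassels and Swinnerton-Dyer [3] and by Peck [17]. The recovery of multiplication from divisibility and least common multiples goes back to Tarski and J. Robinson; see [18]. The new ingredient is Proposition 4.4, which lets the upper level select an arbitrary modulus by changing only the right-hand sides of a fixed linear system.

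## 3. Prerequisite

We write $\mathcal{L}(x)$ for the lower level problem in (1.4), and $\Psi_1$ for the set of pairs $(x,y)$ that satisfy (1.2)–(1.4). A row of (1.2) is a *coupling constraint* if it involves $y$. Inequalities between vectors are componentwise.

In the terminology of [20], a *seed* is an integer point that satisfies the linear constraints of both levels but is not in $\Psi_1$. An integer direction $\Delta y$ with $d_2^\top\Delta y>0$ defines the *scoop*

$$\{(x,y): A_2x+B_2y\le b_2-\max\{B_2\Delta y,0\}\},$$

which is disjoint from $\Psi_1$. The following example shows that finitely many such scoops need not suffice when $B_2$ is irrational.

*Example 1.* Let the upper level constraints be $x_1\ge1$ and $y=0$, with $x,y\in\mathbb{Z}^2$. Let the lower level be

$$\max\{\tilde y_1:\ 0\le\tilde y_1\le x_1;\ \ 0\le\sqrt2\,\tilde y_1-\tilde y_2\le\sqrt2\,x_1-x_2;\ \ \tilde y\in\mathbb{Z}^2\}.$$

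Every point $(x,0)$ with $x_1\ge 1$ and $\sqrt2x_1\ge x_2$ is a seed, because $\tilde y=x$ is a better response. If the scoop of $\Delta y$ contains this seed, then

$$0<\sqrt2\,\Delta y_1-\Delta y_2\le\sqrt2\,x_1-x_2.$$

The last expression takes arbitrarily small positive values. Thus any finite family of these scoops misses a seed.

Example 1 defeats one particular method. To rule out all methods, we need some number theory.

Let $K$ be a real number field of degree $r$, and let $\mathcal{O}$ be its ring of integers. Let $\sigma_1,\dots,\sigma_r$ be the embeddings of $K$ in $\mathbb{C}$, with $\sigma_1$ the inclusion. They form a basis of the complex vector space of $\mathbb{Q}$-linear maps $K\to\mathbb{C}$. Complex conjugation permutes $\sigma_2,\dots,\sigma_r$, and we write $\sigma_{\bar\imath}$ for the conjugate of $\sigma_i$. We use the following published results.

**Fact A** (Dirichlet's unit theorem [16]). Let $\varepsilon$ range over the units of $\mathcal{O}$ that are positive in every real embedding. The vectors $(\log|\sigma_i(\varepsilon)|)_{i=2}^r$ form a full lattice in the space of real vectors $(w_i)_{i=2}^r$ with $w_{\bar\imath}=w_i$.

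**Fact B** (Kronecker's theorem). Let $\Gamma$ be a full lattice in a finite-dimensional real vector space $W$. Suppose that $e\in W$ lies in no proper subspace spanned by elements of $\Gamma$. Then for every $\tau_0$, the half-line $\{\tau e:\tau\ge\tau_0\}$ is dense in the torus $W/\Gamma$.

**Fact C** (Davis, Putnam, Robinson, and Matiyasevich [4, 14]). Every recursively enumerable set $E\subseteq\mathbb{Z}^k$ has the form

$$E=\{s: P(s,u)=0\text{ for some }u\in\mathbb{Z}^l\}$$

for a polynomial $P$ with integer coefficients. Some recursively enumerable subsets of $\mathbb{Z}$ are undecidable.

**Fact D** (Khachiyan and Porkolab [12]). There is an algorithm that decides whether a convex semialgebraic set, described by integer polynomials, contains an integer point. In particular, this applies to systems of weak and strict linear inequalities with real algebraic coefficients.

**Fact E** (Hieronymi [8]). If $K$ is a real quadratic field, then the first-order theory of $\mathbb{R}$ as an ordered $K$-vector space, with a predicate for $\mathbb{Z}$, is decidable.

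The degree of $K$ enters our argument through the following lemma.

**LEMMA 3.1.** *If $r\ge3$ and $z\in K$ satisfies $\sigma_2(z)=\dots=\sigma_r(z)$, then $z\in\mathbb{Q}$.*

*Proof.* All conjugates of $z$ occur equally often in the list $\sigma_1(z),\dots,\sigma_r(z)$. One of them occurs at least $r-1>r/2$ times, so it is the only one. ∎

## 4. Motivation

Throughout sections 4–6, $K$ is a real number field of degree $r\ge3$.

By Fact C, our task is to express multiplication through bilevel linear constraints. The upper level cannot change a coefficient of the lower level, but it can change the side lengths of a parallelepiped that the lower level searches. For a nonsingular real $D\times D$ matrix $G$ and a vector $w\in\mathbb{Z}^D$, define

$$\mathcal{B}(w)=\{z\in\mathbb{Z}^D: 0\le Gz\le Gw\}.$$

We call the first coordinate of $z$ its *height* and denote it by $h(z)$. For a positive integer $N$, we call $v\in\mathbb{Z}^D$ an *$N$-skewer* if

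$$Gv>0\qquad\text{and}\qquad\mathcal{B}(Nv)=\{0,v,2v,\dots,Nv\}.$$

In other words, all integer points of the parallelepiped are threaded on its diagonal. If $h(v)=p$, then the heights available to the lower level are $0,p,\dots,Np$.

Distinct skewers have incomparable images under $G$. For rational $G$, Dickson's lemma therefore allows only finitely many skewers. In sections 4.1 and 4.2, we construct a single matrix over $K$ that has $N$-skewers of every positive height, for every $N$. In section 4.3, we use them to enforce the equation $q=p(p+1)$.

### 4.1. Balanced units

Define the real vector space

$$V=\{(w_2,\dots,w_r)\in\mathbb{C}^{r-1}: w_{\bar\imath}=\overline{w_i}\ \text{ for all } i\}.$$

It has dimension $r-1$ and is closed under the coordinatewise exponential $w\mapsto e^w$. It contains $\mathbf 1=(1,\dots,1)$, and it contains $\sigma(z)=(\sigma_2(z),\dots,\sigma_r(z))$ for each $z\in K$. Let

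$$\Lambda=\{w\in V: e^w=\sigma(\varepsilon)\text{ for some unit }\varepsilon>0\text{ of }\mathcal{O}\}.$$

This group is a full lattice in $V$. Indeed, its image under $w\mapsto\operatorname{Re}w$ is the lattice of Fact A. If $w\in\Lambda$ and $\operatorname{Re}w=0$, then the associated unit equals $1$, because its norm is $\pm1$. Hence the kernel of this map on $\Lambda$ is $V\cap(2\pi\sqrt{-1}\,\mathbb{Z})^{r-1}$, which is a full lattice in $\{w\in V:\operatorname{Re}w=0\}$.

Let $W$ be the smallest subspace of $V$ that contains $\mathbf 1$ and is spanned by elements of $\Lambda$. The following lemma provides the coordinates in which we work.

**LEMMA 4.1.** *There are a vector $X\in W$ and a basis $f_2,\dots,f_r$ of the real linear forms on $V$ such that*

1. *$f_2(\mathbf 1)=1$;*
2. *$f_k(\mathbf 1)=0$ and $f_k(X)>0$ for $k=3,\dots,r$;*
3. *$f_k(\sigma(z))\in K$ for all $z\in K$ and $k=2,\dots,r$.*

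*Proof.* If $\tau\mathbf 1\in\Lambda$ for a real $\tau$, then the associated unit is rational by Lemma 3.1. It must equal $1$, so $\tau=0$. Thus $W\ne\mathbb{R}\mathbf 1$, and we may choose $X\in W\setminus\mathbb{R}\mathbf 1$.

Write $K=\mathbb{Q}(\alpha)$ and set

$$f_2(w)=\frac1{r-1}\sum_{i=2}^r w_i,\qquad \delta_k(w)=\sum_{i=2}^r\sigma_i(\alpha)^k\,\big(w_i-f_2(w)\big),\quad k=0,\dots,r-2.$$

These forms are real on $V$. They take values in $K$ on $\sigma(K)$, since $\sum_{i\ge2}\sigma_i(\theta)=\operatorname{Tr}(\theta)-\theta\in K$ for every $\theta\in K$.

The form $\delta_0$ is identically zero, and the Vandermonde matrix of $\sigma_2(\alpha),\dots,\sigma_r(\alpha)$ is nonsingular. So the common kernel of $\delta_1,\dots,\delta_{r-2}$ is exactly $\mathbb{R}\mathbf 1$. In particular, these forms are independent, and the vector $(\delta_k(X))_{k=1}^{r-2}$ is nonzero. Some nonsingular rational matrix maps this vector to a positive vector. Applying that matrix to $(\delta_1,\dots,\delta_{r-2})$ gives $(f_3,\dots,f_r)$. ∎

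For $z\in K$, we abbreviate $f_k(\sigma(z))$ to $f_k(z)$, and we put $f_1(z)=z$. Since the form $w\mapsto w_i-f_2(w)$ vanishes at $\mathbf 1$, there are complex constants $c_{ik}$ with

$$\sigma_i=f_2+\sum_{k=3}^r c_{ik}f_k,\qquad i=2,\dots,r. \tag{4.1}$$

Consequently $f_1,\dots,f_r$ is another basis of the $\mathbb{Q}$-linear maps $K\to\mathbb{C}$. Fix a $\mathbb{Z}$-basis $\omega_1,\dots,\omega_r$ of $\mathcal{O}$. Then

$$F=\big(f_k(\omega_a)\big)_{k,a}\in K^{r\times r}$$

is nonsingular.

*Example 2.* Let $\alpha=\sqrt[3]2$ and $K=\mathbb{Q}(\alpha)$, with the basis $1,\alpha,\alpha^2$. Here $V$ is a plane, so $W=V$. We may take $f_2$ to be the real part of $\sigma_2$ and $f_3$ to be a multiple of its imaginary part, which gives

$$F=\begin{bmatrix}1&\alpha&\alpha^2\\ 1&-\alpha/2&-\alpha^2/2\\ 0&1&-\alpha\end{bmatrix}.$$

For $\eta>0$, we call a unit $\varepsilon$ of $\mathcal{O}$ *$\eta$-balanced* if

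$$f_1(\varepsilon)>0\qquad\text{and}\qquad 0<f_k(\varepsilon)<\eta f_2(\varepsilon),\quad k=3,\dots,r.$$

By (4.1), the conjugates $\sigma_2(\varepsilon),\dots,\sigma_r(\varepsilon)$ of such a unit agree up to a relative error $O(\eta)$. The next lemma shows that balanced units can still be tuned freely in pairs.

**LEMMA 4.2.** *For every $\eta>0$, the products $f_r(\varepsilon)f_r(\varepsilon')$, where $\varepsilon$ and $\varepsilon'$ range over the $\eta$-balanced units, are dense in $(0,\infty)$.*

*Proof.* Define

$$U=\{u\in W: 0<f_k(e^u)<\eta f_2(e^u)\text{ for }k=3,\dots,r\},$$

and let $\varphi(u)=\log f_r(e^u)$ for $u\in U$. The set $U$ is open in $W$ and invariant under translation by $\mathbb{R}\mathbf 1$. The function $\varphi$ is continuous, and

$$\varphi(u+\tau\mathbf 1)=\varphi(u)+\tau. \tag{4.2}$$

We have $e^{sX}=\mathbf 1+sX+O(s^2)$. By Lemma 4.1, there is an $s_0>0$ such that $sX\in U$ for $0<s\le s_0$, and $\varphi(sX)\to-\infty$ as $s\to0^+$.

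Let $\mathbb{T}=W/(W\cap\Lambda)$. For a nonempty open interval $I\subseteq\mathbb{R}$, let $\Omega(I)$ be the image in $\mathbb{T}$ of $\{u\in U:\varphi(u)\in I\}$. This set is open. We claim that it is also dense.

Fix $\beta\in I$ and a point $\theta\in\mathbb{T}$. By Fact B, there are numbers $\tau_j\to\infty$ with $\tau_j\mathbf 1\to\theta$ in $\mathbb{T}$. For large $j$, the intermediate value theorem gives $s_j\in(0,s_0]$ with $\varphi(s_jX)=\beta-\tau_j$. Since $\varphi(sX)$ is bounded on compact subsets of $(0,s_0]$, we have $s_j\to0$. The points $u_j=s_jX+\tau_j\mathbf 1$ lie in $U$, satisfy $\varphi(u_j)=\beta$, and converge to $\theta$ in $\mathbb{T}$. This proves the claim.

Now let $I$ and $I'$ be any nonempty open intervals. The set $\Omega(I)\cap(-\Omega(I'))$ is open and nonempty. By Fact B, it contains the image of $\tau\mathbf 1$ for some $\tau$. Thus there are $u,u'\in U$ with $\varphi(u)\in I$ and $\varphi(u')\in I'$ such that

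$$w=u-\tau\mathbf 1\qquad\text{and}\qquad w'=u'+\tau\mathbf 1$$

belong to $\Lambda$. Both vectors lie in $U$, so their associated units $\varepsilon$ and $\varepsilon'$ are $\eta$-balanced. By (4.2),

$$\log\big(f_r(\varepsilon)f_r(\varepsilon')\big)=\varphi(w)+\varphi(w')=\varphi(u)+\varphi(u')\in I+I'.$$

Since $I$ and $I'$ were arbitrary, the lemma follows. ∎

### 4.2. The skewer construction

To turn the product in Lemma 4.2 into the value of a linear form, we pass to the ring

$$R=\mathcal{O}\otimes_{\mathbb{Z}}\mathcal{O}.$$

We identify $R$ with $\mathbb{Z}^{r^2}$ through the basis $\omega_a\otimes\omega_b$. For $\mathbb{Q}$-linear maps $g,g':K\to\mathbb{C}$, the linear form $g\otimes g'$ on $R$ is defined by $(g\otimes g')(z\otimes z')=g(z)g'(z')$. The forms $f_k\otimes f_l$ are the rows of the Kronecker product $F\otimes F$. The forms $\sigma_i\otimes\sigma_j$ are ring homomorphisms, and they are a basis of the complex linear forms on $R$.

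The following lemma shows that a parallelepiped built from two balanced units contains only the obvious integer points.

**LEMMA 4.3.** *For every positive integer $N$, there is an $\eta>0$ with the following property. If $\varepsilon,\varepsilon'$ are $\eta$-balanced units and $\zeta\in R$ satisfies*

$$0\le(f_k\otimes f_l)(\zeta)\le N f_k(\varepsilon)f_l(\varepsilon'),\qquad k,l=1,\dots,r, \tag{4.3}$$

*then $\zeta=j\,(\varepsilon\otimes\varepsilon')$ for some $j\in\{0,\dots,N\}$.*

*Proof.* Let $C=\max_i\sum_k|c_{ik}|$, with $c_{ik}$ from (4.1), and assume that $C\eta\le1/2$. For a map $g=\sum_k a_kf_k$, define the norm

$$\|g\|_\varepsilon=\sum_k|a_k|\,f_k(\varepsilon).$$

Then $|g(\varepsilon)|\le\|g\|_\varepsilon$, and (4.3) implies

$$|(g\otimes g')(\zeta)|\le N\,\|g\|_\varepsilon\,\|g'\|_{\varepsilon'}. \tag{4.4}$$

Put $\rho=f_2(\varepsilon)$ and $g_i=\sigma_i/\sigma_i(\varepsilon)$. Clearly $\|g_1\|_\varepsilon=1$. For $i\ge2$, equation (4.1) gives $\|\sigma_i-f_2\|_\varepsilon\le C\eta\rho$. Hence $|\sigma_i(\varepsilon)-\rho|\le C\eta\rho$ and $|\sigma_i(\varepsilon)|\ge\rho/2$. In the identity

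$$g_i-\frac{f_2}{\rho}=\frac{\sigma_i-f_2}{\sigma_i(\varepsilon)}+\frac{\rho-\sigma_i(\varepsilon)}{\sigma_i(\varepsilon)}\cdot\frac{f_2}{\rho},$$

each term on the right therefore has norm at most $2C\eta$. It follows that

$$\|g_i\|_\varepsilon\le3\quad(i\ge1),\qquad \|g_i-g_2\|_\varepsilon\le8C\eta\quad(i\ge2). \tag{4.5}$$

The same bounds hold for $g_j'=\sigma_j/\sigma_j(\varepsilon')$ in the norm $\|\cdot\|_{\varepsilon'}$.

Since $\varepsilon$ and $\varepsilon'$ are units, the element $\xi=\zeta\cdot(\varepsilon^{-1}\otimes\varepsilon'^{-1})$ belongs to $R$. Consider the $r\times r$ matrix $M(\xi)$ with entries

$$M(\xi)_{ij}=(\sigma_i\otimes\sigma_j)(\xi)=(g_i\otimes g'_j)(\zeta).$$

By (4.4) and (4.5), its entries have absolute value at most $9N$. Moreover, each of the rows $2,\dots,r$ differs from row 2 by at most $24C\eta N$ in every entry. The same holds for the columns.

Only finitely many $\xi\in R$ have all entries of $M(\xi)$ bounded by $9N$, and this finite set does not depend on $\eta$, $\varepsilon$, or $\varepsilon'$. Choose $\eta$ so small that any two unequal entries of any one of these matrices differ by more than $24C\eta N$. Then rows $2,\dots,r$ of $M(\xi)$ are equal, and so are columns $2,\dots,r$.

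Write $\xi=\sum_b\xi_b\otimes\omega_b$ with $\xi_b\in\mathcal{O}$, so that

$$M(\xi)_{ij}=\sum_b\sigma_i(\xi_b)\,\sigma_j(\omega_b).$$

The matrix $(\sigma_j(\omega_b))$ is nonsingular. Equality of the rows therefore gives $\sigma_2(\xi_b)=\dots=\sigma_r(\xi_b)$ for every $b$. By Lemma 3.1, each $\xi_b$ lies in $\mathbb{Q}\cap\mathcal{O}=\mathbb{Z}$. Thus $\xi=1\otimes\xi'$ for some $\xi'\in\mathcal{O}$.

Equality of the columns and Lemma 3.1 now give $\xi'\in\mathbb{Z}$. Hence $\zeta=\xi'\,(\varepsilon\otimes\varepsilon')$, and (4.3) forces $0\le\xi'\le N$. ∎

Combining Lemmas 4.2 and 4.3 yields the matrix that we need.

**PROPOSITION 4.4.** *Let $K$ be a real number field of degree $r\ge 3$, and let $D=r^2+1$. There is a nonsingular matrix $G\in K^{D\times D}$ such that*

1. *$Gz\ge0$ implies $h(z)\ge0$;*
2. *for all positive integers $p$ and $N$, there is an $N$-skewer of height $p$.*

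*Proof.* Write the elements of $\mathbb{Z}^D$ as $z=(t,\zeta)\in\mathbb{Z}\times R$, so that $h(z)=t$. Let the rows of $G$ be the forms

$$t-(f_r\otimes f_r)(\zeta)\qquad\text{and}\qquad(f_k\otimes f_l)(\zeta),\quad k,l=1,\dots,r.$$

This matrix is block triangular with diagonal blocks $1$ and $F\otimes F$. It is therefore nonsingular, and its entries lie in $K$. The height is the sum of two rows, which proves the first assertion.

Given $p$ and $N$, take $\eta$ from Lemma 4.3. By Lemma 4.2, there are $\eta$-balanced units $\varepsilon,\varepsilon'$ such that

$$\gamma=p-f_r(\varepsilon)f_r(\varepsilon')\in(0,1/N).$$

Let $v=(p,\varepsilon\otimes\varepsilon')$. Then $h(v)=p$ and $Gv>0$, so $\mathcal{B}(Nv)$ contains $0,v,\dots,Nv$.

Conversely, let $(t,\zeta)\in\mathcal{B}(Nv)$. By Lemma 4.3, $\zeta=j(\varepsilon\otimes\varepsilon')$ for some $j\in\{0,\dots,N\}$. The first row of $G$ gives $0\le t-j(p-\gamma)\le N\gamma$, and hence

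$$-1<-j\gamma\le t-jp\le(N-j)\gamma<1.$$

Since $t-jp$ is an integer, it is zero. Thus $(t,\zeta)=jv$. ∎

We fix this matrix $G$ from now on. For $K=\mathbb{Q}(\sqrt[3]2)$, it is the explicit $10\times10$ matrix obtained from Example 2.

### 4.3. Testing a product at the lower level

The upper level is not obliged to choose skewers. We therefore need tests that skewers can pass, but that no choice of vectors can pass with a wrong product.

Suppose that $v,w\in\mathbb{Z}^D$ satisfy $h(v)\ge1$ and $0\le Gv\le Gw$. Consider the integer linear programs

$$T_0(v,w)=\max\{h(z):\ z\in\mathcal{B}(w);\ h(z)\le h(v)-1\}, \tag{4.6}$$

$$T_i(v,w)=\max\{h(z)-h(v):\ z\in\mathcal{B}(w);\ (Gz)_i\le(Gv)_i\},\quad i=1,\dots,D. \tag{4.7}$$

Their feasible sets are finite. The point $z=0$ is feasible in (4.6), and $z=v$ is feasible in (4.7). So all $D+1$ optimal values are nonnegative integers. The next lemma shows that these programs test divisibility.

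**LEMMA 4.5.** *Let $v,w\in\mathbb{Z}^D$ satisfy $h(v)\ge1$ and $0\le Gv\le Gw$.*

1. *If $T_i(v,w)=0$ for $i=0,\dots,D$, then $h(v)$ divides $h(w)$, and $jv\in\mathcal{B}(w)$ for all integers $j$ with $0\le j<h(w)/h(v)$.*
2. *If $v$ is an $N$-skewer and $w=Nv$, then $T_i(v,w)=0$ for $i=0,\dots,D$.*

*Proof.* For the first assertion, let $k\ge 0$ be the largest integer with $G(w-kv)\ge0$. It exists because $h(v)\ge1$ and $Gz\ge0$ implies $h(z)\ge0$.

The remainder $z=w-kv$ belongs to $\mathcal{B}(w)$. By the maximality of $k$, we have $(Gz)_i<(Gv)_i$ for some $i$. Since $T_i(v,w)=0$, it follows that $h(z)\le h(v)$. If this inequality is strict, then $T_0(v,w)=0$ gives $h(z)=0$.

Hence $h(w)$ equals $kh(v)$ or $(k+1)h(v)$. In both cases, every integer $j$ with $0\le j<h(w)/h(v)$ satisfies $j\le k$, so $0\le jGv\le kGv\le Gw$.

For the second assertion, we have $\mathcal{B}(w)=\{0,v,\dots,Nv\}$ and $Gv>0$. The only feasible point of (4.6) is $0$, and the only feasible points of (4.7) are $0$ and $v$. ∎

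We next combine two divisibility tests. Given integers $p$ and $q$, we call $(v,w,v',w')\in(\mathbb{Z}^D)^4$ *admissible* if

$$h(v)=p\ge1,\qquad h(v')=p+1,\qquad h(w)=h(w')=q, \tag{4.8}$$

$$0\le Gv\le Gw,\qquad 0\le Gv'\le Gw'. \tag{4.9}$$

These conditions imply $q\ge p\ge1$. The following program looks for a common multiple of $p$ and $p+1$ below $q$:

$$T_*(w,w')=\max\{h(z):\ z\in\mathcal{B}(w);\ z'\in\mathcal{B}(w');\ h(z)=h(z')\le h(w)-1\}. \tag{4.10}$$

It has the feasible solution $z=z'=0$. Thus

$$\Phi(v,w,v',w')=T_*(w,w')+\sum_{i=0}^D\big(T_i(v,w)+T_i(v',w')\big) \tag{4.11}$$

is a sum of nonnegative integers.

**LEMMA 4.6.** *Let $p\ge1$ and $q$ be integers. There is an admissible quadruple with $\Phi=0$ if and only if $q=p(p+1)$.*

*Proof.* The "only if" direction: All terms of (4.11) vanish. By Lemma 4.5, both $p$ and $p+1$ divide $q$. Hence $q$ is a positive multiple of $p(p+1)$.

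Suppose that $q>p(p+1)$. Then $p+1<q/p$ and $p<q/(p+1)$, so Lemma 4.5 gives $(p+1)v\in\mathcal{B}(w)$ and $pv'\in\mathcal{B}(w')$. Both points have height $p(p+1)\le q-1$. This contradicts $T_*(w,w')=0$.

The "if" direction: By Proposition 4.4, choose a $(p+1)$-skewer $v$ of height $p$ and a $p$-skewer $v'$ of height $p+1$. Put $w=(p+1)v$ and $w'=pv'$. This quadruple is admissible, and all terms $T_i$ vanish by Lemma 4.5.

Every height in $\mathcal{B}(w)$ is a multiple of $p$, and every height in $\mathcal{B}(w')$ is a multiple of $p+1$. The only common height below $p(p+1)$ is zero. Hence $T_*(w,w')=0$. ∎

## 5. The BILP for a recursively enumerable set

We now assemble the tests into one BILP. The input is a recursively enumerable set $E\subseteq\mathbb{Z}^k$, given by a polynomial $P(s,u)$ as in Fact C. The output is an instance $\mathrm{BILP}(E)$ over $K$.

**Step 1 (Linearization).** Write each coordinate of $s$ and $u$ as a difference of two new positive integer variables, and expand $P$ in these variables. Build each monomial by successive products $e=aa'$ of positive variables, so that $P=0$ becomes a linear equation. Replace each equation $e=aa'$ by

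$$p_1=a,\qquad p_2=a',\qquad p_3=a+a',\qquad 2e=q_3-q_1-q_2,$$

together with $q_j=p_j(p_j+1)$ for $j=1,2,3$, using new variables each time.

The result is a linear system $\Sigma$ with integer coefficients and a finite list of relations

$$q_j=p_j(p_j+1),\quad p_j\ge1,\qquad j=1,\dots,J. \tag{5.1}$$

The set $E$ is the projection onto $s$ of the integer solutions of $\Sigma$ and (5.1).

**Step 2 (Upper level).** Let $x$ consist of the variables of Step 1 and a quadruple $(v_j,w_j,v_j',w_j')$ for each $j$. Impose $\Sigma$, and impose (4.8) for each $j$. Set $c=0$ and $d_1=0$.

**Step 3 (Lower level).** Give the lower level a copy $\hat x$ of $x$, with the constraints $\hat x=x$. For each $j$, impose (4.9) on this copy. For every program occurring in the $j$th sum (4.11), add a separate copy of its variables and its constraints, written in terms of $\hat x$. Let $d_2^\top y$ be the sum of the objective functions of all these programs.

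**Step 4 (Coupling).** Add the upper level constraint

$$d_2^\top y\le0. \tag{5.2}$$

The variables $x$ enter the lower level only through $\hat x=x$. Therefore all irrational coefficients occur in $B_2$, and all other data are integers.

## 6. Proofs of universality and undecidability

We first describe the lower level of $\mathrm{BILP}(E)$. Its feasible region is bounded for every $x$, because $G$ is nonsingular. Suppose that an integer vector $x$ satisfies the constraints of Step 2. If (4.9) fails for some $j$, then $\mathcal{L}(x)$ is infeasible. Otherwise $\mathcal{L}(x)$ splits into independent feasible programs, and its optimal value is

$$\sum_{j=1}^J\Phi(v_j,w_j,v_j',w_j')\ \ge\ 0. \tag{6.1}$$

**THEOREM 6.1.** *Let $K$ be a real number field of degree at least three, and let $E\subseteq\mathbb{Z}^k$. Then $E$ is a coordinate projection of the bilevel feasible set of a BILP over $K$ if and only if $E$ is recursively enumerable. In that case, the BILP can be chosen so that all data except $B_2$ are integers, there is one coupling constraint, and the lower level feasible region is bounded for each $x$.*

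*Proof.* The "only if" direction: An integer point $(x,y)$ belongs to $\Psi_1$ exactly when it satisfies the linear constraints of both levels and the system

$$A_2x+B_2\tilde y\le b_2,\qquad d_2^\top\tilde y>d_2^\top y$$

has no integer solution $\tilde y$. By Fact D, membership in $\Psi_1$ is decidable. Hence every coordinate projection of $\Psi_1$ is recursively enumerable.

The "if" direction: Let $(x,y)$ be bilevel feasible for $\mathrm{BILP}(E)$. By (5.2), every term of (6.1) is zero. Lemma 4.6 shows that $x$ satisfies (5.1). It also satisfies $\Sigma$, so $s\in E$.

Conversely, let $s\in E$, and extend it to an integer solution of $\Sigma$ and (5.1). For each $j$, Lemma 4.6 provides an admissible quadruple with $\Phi=0$. For the resulting $x$, the value (6.1) is zero. Any optimal solution $y$ of $\mathcal{L}(x)$ then satisfies (5.2), so $(x,y)\in\Psi_1$. ∎

The next theorem shows that none of the three outputs of the watermelon algorithm can be computed over $K$.

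**THEOREM 6.2.** *Let $K$ be a real number field of degree at least three. For each question below, there is a family of BILPs over $K$, indexed by $\kappa\in\mathbb{Z}$, on which that question is undecidable. In each family, all data except $B_2$ are integers, $b_1$ is an affine function of $\kappa$, and the remaining data are fixed.*

1. *Is the instance feasible?*
2. *Is the instance unbounded?*
3. *Is its optimal value zero? In this family, there are no coupling constraints and every instance has an optimal solution.*

*Proof.* Fix an undecidable recursively enumerable set $E\subseteq\mathbb{Z}$.

For the first question, add the upper level constraint $s=\kappa$ to $\mathrm{BILP}(E)$. By the proof of Theorem 6.1, the resulting instance is feasible if and only if $\kappa\in E$.

For the second question, add to this instance an upper level variable that occurs in no constraint, and maximize it. The new instance is unbounded if and only if $\kappa\in E$.

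For the third question, start from $\mathrm{BILP}(E)$ and delete (5.2). Add an integer upper level variable $t$ with $t\ge s-\kappa$ and $t\ge\kappa-s$. Let the upper level maximize $-t-d_2^\top y$. The instance is feasible because $E\ne\emptyset$. By (6.1), all its feasible objective values are nonpositive integers, so the optimum is attained. The optimal value is zero exactly when some bilevel feasible point has $s=\kappa$ and satisfies (5.2), that is, when $\kappa\in E$. ∎

Because the lower level contains an integer copy of $x$, the first assertion also holds when the upper level variables are continuous.

Two natural remedies are to impose large artificial bounds on the variables and to round the coefficients. The following corollary shows that neither can be made exact.

**COROLLARY 6.3.** *For the first family in Theorem 6.2, there is no computable function of $\kappa$ that gives either of the following:*

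1. *an upper bound on the norm of some bilevel feasible solution, whenever one exists;*
2. *a number of digits to which $B_2$ can be rounded without changing whether the instance is feasible.*

*Proof.* In the first case, we could decide feasibility by testing finitely many points for membership in $\Psi_1$. In the second, we could decide it by applying the algorithm of [20] to the rounded instance. ∎

Finally, the construction gives a sentence of precisely the form considered by Kannan [11].

**THEOREM 6.4.** *Let $K$ be a real number field of degree at least three. There are fixed matrices $H,A,B$ and fixed vectors $g,g',b$ over $K$ such that the truth of*

$$\forall x\in\mathbb{Z}^{n_1}\text{ with }Hx\le g+\kappa g'\quad\exists y\in\mathbb{Z}^{n_2}:\ Ax+By\le b \tag{6.2}$$

*is undecidable as a function of $\kappa\in\mathbb{Z}$.*

*Proof.* Take $E$ as in the proof of Theorem 6.2. Let the system for $x$ consist of the constraints of Step 2, the inequalities (4.9) for every $j$, and $s=\kappa$. Let $Ax+By\le b$ consist of the constraints of Step 3 and $d_2^\top y\ge1$.

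Sentence (6.2) is false exactly when the value (6.1) is zero for some integer solution $x$ of the first system. By Lemma 4.6, this happens if and only if $\kappa\in E$. ∎

## 7. The decidable cases

In this section, we show that the hypotheses on the degree of $K$ and the role of $B_2$ are both essential. The positive statements follow from existing tools.

**THEOREM 7.1.** *Let $K$ be a real number field. Feasibility of BILPs over $K$ is decidable if and only if $K$ has degree at most two. In that case, one can also decide unboundedness, decide whether an optimal solution exists, and compute one if it does.*

*Proof.* Necessity is Theorem 6.2. For sufficiency, we may enlarge $K$ and assume that it is quadratic.

Membership in $\Psi_1$ is expressed by a first-order formula in the structure of Fact E. Feasibility, unboundedness, existence of an optimal solution, and optimality of a given integer point are therefore expressed by sentences of a decidable theory. If an optimal solution exists, it can be found by enumerating integer points and testing each for optimality. ∎

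Example 1 shows that the finite scoop argument already fails over a quadratic field. It survives, however, for algebraic data of any degree as long as $B_2$ is rational. The proof is the test set argument of Graver [7], which is also used for rational data in [19].

**PROPOSITION 7.2.** *Suppose that $B_2$ is rational and all other data are real algebraic numbers. Then one can compute finitely many scoops that cover all seeds, and feasibility is decidable.*

*Proof.* Prescribing a weak sign for every entry of $B_2\Delta y$ defines a rational polyhedral cone. The integer points of this cone are the nonnegative integer combinations of a finite, computable set of generators. Let $\mathcal{T}$ consist of all generators $g$, over all sign patterns, with $d_2^\top g>0$.

Suppose that $y$ is feasible for $\mathcal{L}(x)$ and $\tilde y$ is a better feasible solution. Write $\tilde y-y$ as a sum of generators of one cone. At least one summand $g$ belongs to $\mathcal{T}$. Every entry of $B_2g$ lies between zero and the corresponding entry of $B_2(\tilde y-y)$, so $y+g$ is feasible. Hence the scoops of the directions in $\mathcal{T}$ cover all seeds.

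To leave a scoop, a point must strictly violate one of its inequalities. Thus $\Psi_1$ is the union of the integer solution sets of finitely many systems of weak and strict linear inequalities. Fact D applies to each system. ∎

## 8. Comparison with previous results

Table 1 summarizes the status of the feasibility problems when no bounds on the variables are given.

**TABLE 1.** *Feasibility according to the degree of the real number field that contains the data.*

| Degree | Single level | Bilevel | Bilevel in fixed dimension |
|---|---|---|---|
| 1 | NP-complete | $\Sigma_2^p$-complete [10, 19] | polynomial [13, 19] |
| 2 | decidable [12] | decidable, by [8] | decidable, by [8] |
| $\ge3$ | decidable [12] | **undecidable** (Theorem 6.2) | **undecidable** in some fixed dimension (Theorem 6.2) |

For a fixed rational lower level, the watermelon algorithm [20] needs only a fixed finite collection of scoops. Theorem 6.2 gives a fixed algebraic lower level for which no finite exact method of any kind exists.

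Kannan's theorem [11] and the theorem of Khachiyan and Porkolab [12] extend integer programming in fixed dimension in two directions. The first adds a quantifier block, and the second allows algebraic coefficients. Each extension retains polynomial running time. Theorem 6.4 shows that their common generalization is undecidable once the degree is at least three.

Hieronymi, Nguyen, and Pak [9] obtain undecidability with four quantifier blocks and Boolean combinations of inequalities. For every real algebraic $\alpha$ of degree at least three, Theorem 6.4 needs only two blocks and two systems of inequalities. After denominators are cleared, the coefficients lie in $\mathbb{Z}[\alpha]$. Two blocks are best possible by Fact D. Our proof uses algebraic units, so it gives no information about transcendental $\alpha$.

## 9. Conclusions

We have determined the real number fields over which BILP can be solved exactly without bounds on the variables. An algorithm exists for degrees one and two. For every higher degree, two levels of linear integer optimization represent all recursively enumerable sets. The cause is a strong failure of Dickson's lemma: one algebraic cone contains arbitrarily long skewers of every positive height, and these allow the upper level to choose a modulus for the lower level.

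Our results do not affect instances with rational data or with known bounds on all variables. Three questions remain open here. The first is the smallest dimension in which undecidability occurs, which we have not tried to minimize. The second is the exact complexity of BILP over a quadratic field. The third is whether feasibility is decidable when $B_2$ lies in a quadratic field and the remaining data lie in a larger number field.
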